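\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\scriptscriptstyle\mathrm T}}
\newcommand{\I}{{\scriptscriptstyle\mathrm I}}
\newcommand{\II}{{\scriptscriptstyle\mathrm{II}}}
\newcommand{\cc}{{\scriptscriptstyle\mathrm C}}
\newcommand{\dd}{{\scriptscriptstyle\mathrm D}}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bb}{\bar\beta}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf A short proof of the oracle property for variable selection with misclassified responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
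\maketitle

\begin{abstract}
Guo, Yi and Wang (2026) select variables in a binary regression with a misclassified response. They use an internal validation sample, and either a parametric model or kernel estimates for the misclassification probabilities. We give a short, self-contained proof of their convergence rates and oracle properties, in fixed dimension and with the same limit laws. The kernel part rests on one elementary inequality for a ratio and on the mean and variance of a kernel sum at a single point. It uses no uniform convergence of kernel estimators and no U-statistics. We formulate our own regularity conditions, which admit the SCAD and MCP penalties. For the kernel method, the estimated probabilities are kept in $[0,1]$, and the covariate density is smooth and obeys a growth and a tail condition; it need not be bounded away from zero. Two examples show that restrictions are needed on the penalty near the origin and on the model at the edge of the support.
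\end{abstract}

\section{Introduction}

Penalized likelihood selects variables and estimates their coefficients in one step. With a nonconvex penalty such as SCAD \citep{fanli} or MCP \citep{zhang}, it has the oracle property: the inactive coefficients are estimated as zero, and the active ones as precisely as if the correct submodel were known. \citet{fanpeng} extended this theory to a growing number of parameters, and \citet{mali} carried it over to covariates measured with error.

Errors in the response can be corrected when the true response is recorded on a validation subsample. \citet{pepe} proposed estimating the error distribution from that subsample and inserting the estimate in the likelihood. \citet{carrollwand} developed a kernel method of this kind for a mismeasured covariate. \citet{ch99} compared corrections for logistic regression with misclassified responses, and \citet{ch03} studied parametric and kernel methods when the covariates are mismeasured as well. \citet{gyw}, henceforth GYW, combined the correction with variable selection. Their Theorems 1--4 give the convergence rate and the oracle property of a parametric and a semiparametric estimator.

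The semiparametric result is the difficult one, because the score contains ratios of kernel sums that converge more slowly than $n^{-1/2}$. The standard treatment of such scores \citep[Section 8]{nm} keeps the denominators away from zero, proves uniform convergence rates for the kernel sums, and reduces a double sum to a single one by a U-statistic projection. In this paper we prove the four theorems without these steps, using three observations.
\begin{enumerate}[label=(\arabic*)]
\item The score and Hessian of a subject have bounds that hold for \emph{all} misclassification probabilities in $[0,1]$. Dominated convergence therefore handles everything except the conditional mean of the score given the validation data.
\item The error in linearizing a ratio that is kept in $[0,1]$ obeys a quadratic bound for \emph{every} sample, however small the denominator. Its expectation is controlled by a variance at one point.
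\item After this linearization, the conditional mean is an average of independent terms.
\end{enumerate}
Several ingredients are borrowed. The treatment of the penalty is the argument of \citet{fanli}, stated once for both methods. The bound in (1) reflects the fact that an observed score is a conditional mean of the complete-data score \citep{louis}. Conditioning on the data that estimate the nuisance function is the sample-splitting device of \citet{bickel} and \citet{schick}, and step (3) follows \citet{newey}. Our contribution is the use of (1) and (2) to reduce the kernel theory to one pointwise bound.

One limitation should be stated at the outset. GYW place their proofs and most of their regularity conditions in a supplement that was not available to us. We prove their conclusions under the conditions of Appendix \ref{app:cond}, and we cannot certify that their list implies ours. For the same reason, our comparison of proofs is with the standard treatment just described. Remarks \ref{rem:pen} and \ref{rem:sp} record how our statements differ from their printed ones.

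Section \ref{sec:setup} fixes the notation. Sections \ref{sec:par} and \ref{sec:sp} state the results for the two methods, and Section \ref{sec:disc} discusses them. Appendix \ref{app:cond} lists the conditions and Appendix \ref{app:proof} contains the whole proof. Appendix \ref{app:scope}, which the proof does not use, examines the scope of the conditions.

\section{Notation and model setup}\label{sec:setup}

Let $Y\in\{0,1\}$ be the response, $Y^*\in\{0,1\}$ its surrogate, and $Z\in\mathbb R^p$ the covariates, with $p$ fixed. For a known link $g$, the probability $\mu(z)=P(Y=1\mid Z=z)$ satisfies
\[
g(\mu(z))=\beta_0^*+z^\T\beta,\qquad \bb=(\beta_0^*,\beta^\T)^\T .
\]
The true parameter is $\bb_0$. Its coefficients $\beta_{10},\dots,\beta_{s0}$ are nonzero and the other $p-s$ are zero. We write $\bb_\I$ for the intercept together with the first $s$ coefficients, and $\beta_\II$ for the rest. Put
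\[
\mu_1=\mu,\qquad \mu_0=1-\mu,\qquad \pi_k(z)=P(Y^*=1\mid Y=k,Z=z)\quad(k=0,1).
\]
The misclassification probabilities of GYW are $\gamma_{01}=\pi_0$ and $\gamma_{10}=1-\pi_1$, and
\[
\mu^*(z)=P(Y^*=1\mid Z=z)=\mu_0(z)\pi_0(z)+\mu_1(z)\pi_1(z).
\]
The triples $(Y_i,Y_i^*,Z_i)$, $i\le n$, are independent copies of $(Y,Y^*,Z)$. We observe $Y_i$ only for $i$ in a validation set $\V$ of size $n_v$, where $n_v/n\to\delta\in(0,1]$. This set is chosen independently of the data, and we treat it as fixed.

Let $\rho_n=\rho_{\lambda_n}$ be the penalty, and define
\begin{gather*}
a_n=\max_{j\le s}|\rho_n'(|\beta_{j0}|)|,\qquad
b=\bigl(0,\rho_n'(|\beta_{10}|)\sgn\beta_{10},\dots,\rho_n'(|\beta_{s0}|)\sgn\beta_{s0}\bigr)^\T,\\
b_n=\max_{j\le s}|\rho_n''(|\beta_{j0}|)|,\qquad
\Sigma=\mathrm{diag}\{0,\rho_n''(|\beta_{10}|),\dots,\rho_n''(|\beta_{s0}|)\}.
\end{gather*}
Both methods maximize a function of the form
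\begin{equation}\label{eq:Q}
Q(\theta)=L_n(\theta)-n\sum_{j=1}^p\rho_n(|\beta_j|),
\end{equation}
where $\theta$ contains $\bb$. We call $\theta$ a \emph{root} if the partial derivative of $Q$ vanishes in every unpenalized coordinate and in every nonzero $\beta_j$. Nothing is required when $\beta_j=0$, where $Q$ may have a kink. Local maximizers are roots, and so are solutions of the penalized score equations of GYW.

Dots denote derivatives in $\bb$, $\|\cdot\|$ is the Euclidean or operator norm, and $x^{\otimes2}=xx^\T$. Outside likelihoods, functions are evaluated at the true parameter unless we say otherwise. The constant $C$ may change from line to line but does not depend on $n$ or $z$.

\section{Parametric method}\label{sec:par}

\subsection{Observed likelihood function}

Suppose that $\pi_0$ and $\pi_1$ are known up to a parameter $\nu\in\mathbb R^q$, and let $\theta=(\bb^\T,\nu^\T)^\T$ have true value $\theta_0$. The log-likelihood is
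\[
\ell^*(\theta)=\sum_{i\in\V}\log P_\theta(Y_i,Y_i^*\mid Z_i)+\sum_{i\notin\V}\log P_\theta(Y_i^*\mid Z_i).
\]
Let $I_1^*$ and $I_2^*$ be the information matrices at $\theta_0$ of one term of the first and second sum, and put $I^*_\delta=\delta I_1^*+(1-\delta)I_2^*$. Write $I_\varpi=\left(\begin{smallmatrix}I_{11}&I_{12}\\I_{21}&I_{22}\end{smallmatrix}\right)$ for the submatrix of $I_\delta^*$ belonging to $\varpi=(\bb_\I^\T,\nu^\T)^\T$, and let $I_{11}^*=I_{11}-I_{12}I_{22}^{-1}I_{21}$.

\subsection{Penalized likelihood estimator}

Let $Q^*_{\rm ML}$ be \eqref{eq:Q} with $L_n=\ell^*$. Let $\tilde b$ and $\tilde\Sigma$ be $b$ and $\Sigma$ padded with zeros in the coordinates of $\nu$.

\begin{theorem}\label{thm1}
Assume the penalty condition {\rm(P)} and the likelihood condition {\rm(L)} of Appendix \ref{app:cond}. With probability tending to $1$, $Q^*_{\rm ML}$ has a local maximizer $\widehat\theta$, and $\|\widehat\theta-\theta_0\|=O_p(n^{-1/2}+a_n)$.
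\end{theorem}

\begin{theorem}[Oracle Property]\label{thm2}
Assume {\rm(P)}, {\rm(L)} and
\begin{equation}\label{eq:P2}
a_n=O(n^{-1/2}),\qquad \sqrt n\inf_{0<\xi\le C/\sqrt n}\rho_n'(\xi)\to\infty\quad\text{for every }C>0 .
\end{equation}
Then every $\sqrt n$-consistent root $\widehat\theta$ for $Q^*_{\rm ML}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item (Sparsity) $P(\widehat\beta_\II=0)\to1$.
\item (Asymptotic normality)
\begin{align*}
\sqrt n\{\widehat\varpi-\varpi_0+(I_\varpi+\tilde\Sigma)^{-1}\tilde b\}&\dto\mathcal N(0,I_\varpi^{-1}),\\
\sqrt n\{\widehat{\bb}_\I-\bb_{\I0}+(I_{11}^*+\Sigma)^{-1}b\}&\dto\mathcal N\{0,(I_{11}^*)^{-1}\}.
\end{align*}
\end{enumerate}
\end{theorem}

GYW write the covariances as sandwich matrices that involve $\Sigma$. Since $\Sigma\to0$, those matrices converge to the ones above.

\begin{remark}\label{rem:pen}
SCAD and MCP satisfy (P) and \eqref{eq:P2} when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Condition (P) includes $a_n\to0$, which GYW do not display in their Theorem 1; it is automatic under \eqref{eq:P2}, and also when $|\rho_n'|\le C\lambda_n$. In place of the second half of \eqref{eq:P2}, GYW write
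\begin{equation}\label{eq:iter}
\liminf_{n\to\infty}\,\liminf_{\xi\to0^+}\sqrt n\rho_n'(\xi)=\infty .
\end{equation}
The two are equivalent if $\rho_n'(\xi)+C\xi$ is nondecreasing for some $C$, as it is for SCAD and MCP. For a general penalty satisfying (P) and $a_n=O(n^{-1/2})$, condition \eqref{eq:iter} gives the oracle property for \emph{some} local maximizer but not for \emph{every} $\sqrt n$-consistent root. Appendix \ref{app:pen} proves both assertions.
\end{remark}

\section{Semiparametric method}\label{sec:sp}

Now $\pi_0$ and $\pi_1$ are unspecified. Split $Z$ into a continuous part $Z^\cc\in\mathbb R^{p_1}$ and a discrete part $Z^\dd$ with finitely many values. Let $K$ be a kernel of order $m$, and let $d(x,z)$ count the discrete coordinates in which $x$ and $z$ differ. GYW use the mixed kernel of \citet{racine},
\[
\tilde K(x,z)=h^{-p_1}K\{(x^\cc-z^\cc)/h\}\,\omega^{d(x,z)},\qquad h>0,\quad 0\le\omega\le1,\quad 0^0=1,
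\]
and the estimates
\begin{equation}\label{eq:pihat}
\widehat\pi_k(z)=\frac{\sum_{j\in\V}1(Y_j=k)Y_j^*\tilde K(Z_j,z)}{\sum_{j\in\V}1(Y_j=k)\tilde K(Z_j,z)} .
\end{equation}
These enter a likelihood and so must be probabilities. \emph{Where the ratio is undefined or lies outside $[0,1]$, we set $\widehat\pi_k(z)=1/2$}; any other value in $[0,1]$ would do. With $\widehat\mu^*=\mu_0\widehat\pi_0+\mu_1\widehat\pi_1$, the estimated log-likelihood is
\[
\widehat\ell^*(\bb)=\sum_{i\in\V}\log\mu_{Y_i}(Z_i)+\sum_{i\notin\V}\bigl[Y_i^*\log\widehat\mu^*(Z_i)+(1-Y_i^*)\log\{1-\widehat\mu^*(Z_i)\}\bigr].
\]
Terms free of $\bb$ are omitted, among them the terms of the second sum with $\widehat\pi_0(Z_i)=\widehat\pi_1(Z_i)$. Let $Q^*_{\rm sp}$ be \eqref{eq:Q} with $L_n=\widehat\ell^*$.

The smoothing conditions of GYW are $nh^{2p_1}\to\infty$, $nh^{2m}\to0$ and $n\omega^2\to0$. Together they say that
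\begin{equation}\label{eq:t}
t_n:=(nh^{p_1})^{-1}+h^m+\omega=o(n^{-1/2}).
\end{equation}
If $Z$ has no continuous part, read $t_n=n^{-1}+\omega$; if it has no discrete part, omit $\omega$. Define
\[
v=\mu^*(1-\mu^*),\qquad A=\frac{\pi_1-\pi_0}{v}\,\dot\mu,\qquad \psi=A(Z)\{Y^*-\pi_Y(Z)\},
\]
\[
I_\delta=\delta E\Bigl\{\frac{\dot\mu(Z)^{\otimes2}}{\mu_0(Z)\mu_1(Z)}\Bigr\}+(1-\delta)E\{v(Z)A(Z)^{\otimes2}\}.
\]
The matrix $I_\delta$ is the information for $\bb$ when $\pi_0,\pi_1$ are known, so its $\bb_\I$ block is the matrix $I_{11}$ of Section \ref{sec:par}. Let $\Sigma_{\rm sp}$ be the $\bb_\I$ block of $E\psi^{\otimes2}$. It agrees with the matrix so named by GYW, because $Y(1-Y^*-\gamma_{10})-(1-Y)(Y^*-\gamma_{01})=-(Y^*-\pi_Y)$.

\begin{theorem}\label{thm3}
Assume {\rm(P)}, \eqref{eq:t}, and the link, kernel, smoothness and tail conditions {\rm(S1)--(S4)} of Appendix \ref{app:cond}. With probability tending to $1$, $Q^*_{\rm sp}$ has a local maximizer, and hence a root, $\widehat{\bb}$, and $\|\widehat{\bb}-\bb_0\|=O_p(n^{-1/2}+a_n)$.
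\end{theorem}

\begin{theorem}[Oracle Property]\label{thm4}
Assume \eqref{eq:P2} and the conditions of Theorem \ref{thm3}. Then every $\sqrt n$-consistent root $\widehat{\bb}$ for $Q^*_{\rm sp}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item (Sparsity) $P(\widehat\beta_\II=0)\to1$.
\item (Asymptotic normality)
\[
\sqrt n(I_{11}+\Sigma)\bigl\{\widehat{\bb}_\I-\bb_{\I0}+(I_{11}+\Sigma)^{-1}b\bigr\}\dto\mathcal N\Bigl\{0,\ I_{11}+\frac{(1-\delta)^2}{\delta}\Sigma_{\rm sp}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sp}
GYW also impose a condition linking $n_v$ to $h^m+\omega$, which we do not need. The convention after \eqref{eq:pihat} is ours. It has no effect when the weights $\tilde K$ are positive and both classes occur in $\V$. If $Z$ is bounded and the $\pi_k$ stay away from $0$ and $1$, the tail condition (S4) follows from \eqref{eq:t}, so the whole bandwidth range of GYW is covered. Normal covariates with a logit or probit link and logistic $\pi_k$ are covered whenever $h$ and $\omega$ are powers of $n$ satisfying \eqref{eq:t} (Appendix \ref{app:ex}). Densities that jump at the edge of their support are treated in Appendix \ref{app:edge}.
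\end{remark}

\section{Discussion}\label{sec:disc}

The two methods have the oracle property for the same reason: the score is asymptotically normal and the Hessian is asymptotically constant near the true value. Estimating the misclassification probabilities by kernels leaves the limit of the Hessian unchanged. To first order, it subtracts $(1-\delta)\psi/\delta$ from the score of each validation subject. Since $E(\psi\mid Y,Z)=0$, this correction is uncorrelated with that score, which explains the form of the covariance in Theorem \ref{thm4}.

The rate \eqref{eq:t} serves only to make a remainder of order $t_n$ negligible. It forces $m>p_1$, so kernels that take negative values are needed as soon as there are two continuous covariates. The ratio \eqref{eq:pihat} can then leave $[0,1]$, and this is why an inequality valid for every sample is useful. Our results concern deterministic tuning parameters and fixed $p$. Data-driven tuning and a growing number of covariates would need further arguments.

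\appendix

\section{Regularity conditions}\label{app:cond}

\begin{enumerate}
\item[(P)] The penalty $\rho_n\ge0$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\rho_n(0)=0$. We have $\lambda_n,a_n,b_n\to0$, and $|\rho_n''(x)-\rho_n''(y)|\le C|x-y|$ for $x,y>C\lambda_n$. (The last requirement is condition (D) of \citealp{fanpeng}.)
\item[(L)] On a neighborhood of $\theta_0$, the functions $\log P_\theta(Y,Y^*\mid Z)$ and $\log P_\theta(Y^*\mid Z)$ are twice continuously differentiable, with Hessians dominated by an integrable variable. The matrices $I_1^*,I_2^*$ are finite and $I_\delta^*$ is positive definite.
\end{enumerate}
For the semiparametric method, let $f$ be the density of $Z$ with respect to Lebesgue measure times counting measure. Put $f_k=f\mu_k$ and $\Z=\{f>0\}$. Integrals in the covariate are taken over $\Z$ with respect to this measure.
\begin{enumerate}
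\item[(S1)] The function $g^{-1}:\mathbb R\to(0,1)$ is twice continuously differentiable and $I_\delta$ is positive definite. There is a function $M(z)=C(1+\|z\|)^\tau$, with $0\le\tau\le m$ and $EM(Z)^2<\infty$, such that $\|\dot\mu\|\le M\mu_0\mu_1$ and $\|\ddot\mu\|\le M^2\mu_0\mu_1$ on $\Z$ for all $\bb$ in a neighborhood of $\bb_0$.
\item[(S2)] The kernel $K$ is bounded, symmetric and of order $m\ge2$. That is, $\int K=1$, its moments of degrees $1,\dots,m-1$ vanish, and $\int(1+\|u\|)^m|K(u)|\,du<\infty$.
\item[(S3)] The functions $f_k$ and $f_k\pi_k$ have bounded continuous derivatives of orders $0,\dots,m$ in $z^\cc\in\mathbb R^{p_1}$, and $f_k(x)\le C\{f_k(z)+\|x-z\|^m\}$ for $x,z\in\Z$.
\item[(S4)] The function $\kappa=\min_k\pi_k(1-\pi_k)$ is positive on $\Z$, and
\[
T_n:=\int M\kappa^{-3}\min(f,t_n)\,dz=o(n^{-1/2}).
\]
\end{enumerate}
The growth inequality in (S3) takes the place of the customary positive lower bound on the density. It holds if $f_k$ is bounded above and away from zero on $\Z$, and also if $f_k^{1/m}$ is Lipschitz.

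\section{Proofs of the theorems}\label{app:proof}

\subsection{The penalty}

Let $L_n$ in \eqref{eq:Q} be twice continuously differentiable near $\theta_0$, and put $U_n=n^{-1}\nabla L_n(\theta_0)$. We use only the following two properties, in which $J$ is positive definite:
\begin{equation}\label{eq:H}
\sqrt nU_n\dto\mathcal N(0,\Omega),\qquad
\sup_{\|\theta-\theta_0\|\le r_n}\|n^{-1}\nabla^2L_n(\theta)+J\|=o_p(1)\quad\text{whenever }r_n\to0 .
\end{equation}
A subscript $\mathcal A$ selects the coordinates other than $\beta_\II$. When there is no $\nu$, read $\tilde b=b$.

\begin{lemma}\label{lem:pen}
Assume \eqref{eq:H} and {\rm(P)}. With probability tending to $1$, $Q$ has a local maximizer at distance $O_p(n^{-1/2}+a_n)$ from $\theta_0$. If \eqref{eq:P2} also holds, every $\sqrt n$-consistent root $\widehat\theta$ satisfies $P(\widehat\beta_\II=0)\to1$ and
\[
\sqrt n\{J_{\mathcal{AA}}(\widehat\theta-\theta_0)_{\mathcal A}+\tilde b\}\dto\mathcal N(0,\Omega_{\mathcal{AA}}).
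\]
\end{lemma}

\begin{proof}
By (P), $\rho_n''\to0$ uniformly on shrinking neighborhoods of $|\beta_{j0}|$, $j\le s$. Let $r_n=(n^{-1/2}+a_n)^{1/2}$, and let $4c$ be the least eigenvalue of $J$. Discard the penalties on $\beta_\II$, which are nonnegative and vanish at $\theta_0$, and expand the rest of $Q$ to second order. With probability tending to $1$,
\[
n^{-1}\{Q(\theta_0+u)-Q(\theta_0)\}\le(\|U_n\|+\sqrt s\,a_n)\|u\|-c\|u\|^2\qquad\text{for all }\|u\|\le r_n .
\]
At a maximizer over this ball the left side is nonnegative, so $\|u\|\le(\|U_n\|+\sqrt s\,a_n)/c=O_p(r_n^2)$. The maximizer is therefore interior with probability tending to $1$.

Now let $\widehat\theta=\theta_0+u$ be a $\sqrt n$-consistent root. By \eqref{eq:H},
\begin{equation}\label{eq:grad}
n^{-1}\nabla L_n(\widehat\theta)=U_n-Ju+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}
For $C$ large, both $u$ and this vector have norm at most $C/\sqrt n$ outside an event of arbitrarily small probability. A nonzero $\widehat\beta_j$ with $j>s$ would then satisfy $|\widehat\beta_j|\le C/\sqrt n$ and $\sqrt n\rho_n'(|\widehat\beta_j|)\le C$, which \eqref{eq:P2} excludes for large $n$. This proves sparsity. The equations for the coordinates in $\mathcal A$ now read $U_{n,\mathcal A}-J_{\mathcal{AA}}u_{\mathcal A}=\tilde b+o_p(n^{-1/2})$, and the limit follows.
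\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Given $Z$, each of the two models in (L) consists of finitely many probabilities with sum $1$. Differentiating the sum twice shows that each score has mean zero and each Hessian has mean $-I_1^*$ or $-I_2^*$. By dominated convergence, the expected oscillation of one subject's Hessian over a shrinking ball about $\theta_0$ tends to zero. The central limit theorem, Markov's inequality and the law of large numbers thus give \eqref{eq:H} with $J=\Omega=I_\delta^*$. Apply Lemma \ref{lem:pen} and multiply by $I_\varpi^{-1}$, whose leading block is $(I_{11}^*)^{-1}$. Since $\Sigma\to0$ and $\sqrt nb=O(1)$, inserting $\Sigma$ or $\tilde\Sigma$ does not change the limits.
\end{proof}

\subsection{The kernel estimates at one point}

Put $e_k=\widehat\pi_k-\pi_k$ and $\bar f_k=f_k+t_n$, and let
\[
\widehat f_k(z)=\frac1{n_v}\sum_{j\in\V}1(Y_j=k)\tilde K(Z_j,z),\qquad
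\widehat r_k(z)=\frac1{n_v}\sum_{j\in\V}1(Y_j=k)\{Y_j^*-\pi_k(z)\}\tilde K(Z_j,z).
\]
The ratio in \eqref{eq:pihat} equals $\pi_k+\widehat r_k/\widehat f_k$. Adding $t_n$ to $f_k$ resembles the ridging of \citet{fan93}, but here it is done only in the proof.

\begin{lemma}\label{lem:ker}
Under {\rm(S2)--(S4)}, at every $z\in\Z$,
\[
E\Bigl\{e_k^2+\Bigl|e_k-\frac{\widehat r_k-E\widehat r_k}{\bar f_k}\Bigr|\Bigr\}\le\frac{Ct_n}{\kappa^2\bar f_k}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=(|\widehat r_k|+|\widehat f_k-\bar f_k|)/\bar f_k$. We claim that, for every sample,
\begin{equation}\label{eq:ratio}
e_k^2+|e_k-\widehat r_k/\bar f_k|\le9\varepsilon^2/\kappa^2 .
\end{equation}
Note that $\kappa\le1/4$. If $\varepsilon\le\kappa/2$, then $\widehat f_k\ge\bar f_k/2$ and $|\widehat r_k/\widehat f_k|\le2\varepsilon\le\kappa$. The ratio in \eqref{eq:pihat} then lies in $[0,1]$, so $e_k=\widehat r_k/\widehat f_k$, and the left side of \eqref{eq:ratio} equals $e_k^2+|e_k||\bar f_k-\widehat f_k|/\bar f_k\le6\varepsilon^2$. If $\varepsilon>\kappa/2$, then $|e_k|\le1$ bounds the left side by $2+\varepsilon\le9\varepsilon^2/\kappa^2$.

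It remains to bound a mean and a variance. For a function $\phi$ vanishing off $\Z$,
\begin{equation}\label{eq:sub}
\int\phi(x)\tilde K(x,z)\,dx=\sum_{x^\dd}\omega^{d(x,z)}\int_{\mathbb R^{p_1}}K(u)\,\phi(z^\cc+hu,x^\dd)\,du .
\end{equation}
For $\phi=f_k$ and $\phi=f_k\pi_k$, Taylor's formula shows that this is $\phi(z)+O(h^m+\omega)$, uniformly in $z$. Hence $|E\widehat r_k|+|E\widehat f_k-\bar f_k|\le Ct_n$. Since $|\tilde K|\le Ch^{-p_1}$, the same substitution and the growth inequality in (S3) bound the variances of $\widehat r_k$ and $\widehat f_k$ by
\[
\frac{C}{nh^{p_1}}\int f_k(x)|\tilde K(x,z)|\,dx\le Ct_n(f_k+h^m+\omega)\le Ct_n\bar f_k .
\]
As $t_n\le\bar f_k$, we get $E\varepsilon^2\le Ct_n/\bar f_k$. Take expectations in \eqref{eq:ratio} and add $|E\widehat r_k|/\bar f_k\le Ct_n/\bar f_k$.
\end{proof}

\subsection{The estimated likelihood}

\begin{proof}[Proof of Theorems \ref{thm3} and \ref{thm4}]
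By Lemma \ref{lem:pen}, and because $\Sigma\to0$, it suffices to verify \eqref{eq:H} for $\widehat\ell^*$ with
\[
J=I_\delta,\qquad \Omega=I_\delta+\delta^{-1}(1-\delta)^2E\psi^{\otimes2}.
\]

\emph{Step 1: the Hessian.} For $\bb$ near $\bb_0$ and any $\pi=(\pi_0,\pi_1)\in[0,1]^2$, let $\alpha=(\pi_1-\pi_0)/v$, with $\alpha=0$ if $\pi_0=\pi_1$. Then $A=\alpha\dot\mu$, and a subject outside $\V$ has score and Hessian
\[
S=A\,(Y^*-\mu^*),\qquad H=\alpha(Y^*-\mu^*)\ddot\mu-S^{\otimes2}.
\]
A validation subject is the case $\pi=(0,1)$ with $Y$ in place of $Y^*$. At the true values, $ES=0$ and $EH=-ES^{\otimes2}$. Expanding the product $\mu^*(1-\mu^*)$ gives
\[
v\ge\mu_0\mu_1\{\pi_1(1-\pi_0)+\pi_0(1-\pi_1)\}\ge\mu_0\mu_1|\pi_1-\pi_0| .
\]
So (S1) yields, whatever the value of $\pi$,
\begin{equation}\label{eq:env}
\|A\|\le M,\qquad\|S\|\le M,\qquad\|H\|\le2M^2 .
\end{equation}
A hat will mean that $\widehat\pi$ replaces the true $\pi$. For a subject outside $\V$, $Z$ is independent of $\widehat\pi$, so Lemma \ref{lem:ker} gives $\widehat\pi(Z)\to\pi(Z)$ in probability. The functions $S$ and $H$ are continuous in $(\bb,\pi)$ wherever $v>0$. By \eqref{eq:env} and dominated convergence,
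\begin{equation}\label{eq:dct}
E\|\widehat S-S\|^2\to0,\qquad E\sup_{\|\bb-\bb_0\|\le r_n}\|\widehat H(\bb)-H(\bb_0)\|\to0 .
\end{equation}
The second limit also holds, without the hat, for validation subjects. Markov's inequality and the law of large numbers give the second half of \eqref{eq:H}.

\emph{Step 2: the conditional mean of the score.} From now on $\bb=\bb_0$. Given the validation data, the vectors $\widehat S_i-S_i$, $i\notin\V$, are independent with common mean $-B_n$, where
\[
B_n=\int\widehat A\,(\widehat\mu^*-\mu^*)f\,dz=\sum_k\int\widehat A\,e_kf_k\,dz .
\]
By \eqref{eq:dct} and Chebyshev's inequality,
\begin{equation}\label{eq:cond}
\nabla\widehat\ell^*(\bb_0)=\sum_{i=1}^nS_i-(n-n_v)B_n+o_p(\sqrt n).
\end{equation}
Let $\bar e=\mu_0|e_0|+\mu_1|e_1|$, so that $|\widehat v-v|\le|\widehat\mu^*-\mu^*|\le\bar e$. By concavity, $v\ge\kappa$. The identity
\[
(\widehat A-A)v=(e_1-e_0)\dot\mu-\widehat A(\widehat v-v),
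\]
with (S1) and \eqref{eq:env}, gives $\|\widehat A-A\|\le2M\bar e/\kappa$. Since $\bar e^2f\le\sum_ke_k^2f_k$, replacing $\widehat A$ by $A$ changes $B_n$ by at most $2\sum_k\int M\kappa^{-1}e_k^2f_k\,dz$. Next replace $e_k$ by $(\widehat r_k-E\widehat r_k)/\bar f_k$. Lemma \ref{lem:ker} bounds both errors:
\begin{equation}\label{eq:lin}
E\Bigl\|B_n-\sum_k\int A\,\frac{f_k}{\bar f_k}(\widehat r_k-E\widehat r_k)\,dz\Bigr\|
\le C\sum_k\int\frac{M}{\kappa^3}\,\frac{f_kt_n}{f_k+t_n}\,dz\le CT_n=o(n^{-1/2}).
\end{equation}

\emph{Step 3: the linear term.} The sum subtracted from $B_n$ in \eqref{eq:lin} equals $n_v^{-1}\sum_{j\in\V}(\psi_{nj}-E\psi_{nj})$, where
\[
\psi_{nj}=\int A(z)\,\frac{f_{Y_j}(z)}{\bar f_{Y_j}(z)}\,\{Y_j^*-\pi_{Y_j}(z)\}\,\tilde K(Z_j,z)\,dz .
\]
Substitute $z^\cc=Z_j^\cc+hu$ as in \eqref{eq:sub}. The integrand is then bounded by $CM(Z_j)(1+\|u\|)^m|K(u)|$. On the open set $\Z$, the functions $A$ and $\pi_k$ are continuous, and $f_k/\bar f_k\to1$ locally uniformly. Also $\omega\to0$. Dominated convergence therefore gives $\psi_{nj}\to\psi_j=A(Z_j)\{Y_j^*-\pi_{Y_j}(Z_j)\}$, first almost surely and then in $L^2$. Since $E\psi=0$ and the subjects are independent, $B_n=n_v^{-1}\sum_{j\in\V}\psi_j+o_p(n^{-1/2})$. Thus \eqref{eq:cond} becomes
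\begin{equation}\label{eq:final}
\nabla\widehat\ell^*(\bb_0)=\sum_{j\in\V}\Bigl(S_j-\frac{n-n_v}{n_v}\psi_j\Bigr)+\sum_{i\notin\V}S_i+o_p(\sqrt n).
\end{equation}
For $j\in\V$, the score $S_j$ is a function of $(Y_j,Z_j)$ and $E(\psi_j\mid Y_j,Z_j)=0$, so $S_j$ and $\psi_j$ are uncorrelated. The central limit theorem now gives the first half of \eqref{eq:H} with the stated $\Omega$.
\end{proof}

\section{Scope of the conditions}\label{app:scope}

\subsection{Examples}\label{app:ex}

Take the logit or probit link, and suppose that (S2) and \eqref{eq:t} hold and $I_\delta$ is positive definite. In each case below, (S1) holds with $M=C(1+\|z\|)^2$.

If $Z$ is discrete and $0<\pi_k<1$, then (S3) and (S4) are immediate. Suppose next that $f$ is proportional to $\prod_l\{z_l(1-z_l)\}^{m+1}$ on the unit cube and that $\pi_k:\mathbb R^{p}\to(0,1)$ is smooth. Then $f_k^{1/m}$ is Lipschitz and $T_n=O(t_n)$, so (S3) and (S4) hold.

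Finally, let $Z^\cc$ be nondegenerate normal given $Z^\dd$, and let $\operatorname{logit}\pi_k$ be affine in $z$. The derivatives in (S3) and the gradient of $f_k^{1/m}$ are bounded, so (S3) holds. Moreover $\kappa^{-1}\le Ce^{C\|z\|}$ and $\min(f,t_n)\le f^\eta t_n^{1-\eta}$, so $T_n=O(t_n^{1-\eta})$ for every $\eta\in(0,1)$. Hence (S4) holds if $t_n=O(n^{-c})$ for some $c>1/2$.

\subsection{The penalty near the origin}\label{app:pen}

Assume \eqref{eq:H}, (P), $a_n=O(n^{-1/2})$ and \eqref{eq:iter}. As in \citet{fanlv}, first work in the submodel $\beta_\II=0$, where Lemma \ref{lem:pen} does not use the second half of \eqref{eq:P2}. It gives a $\sqrt n$-consistent local maximizer $\widehat\theta$ with the required limit law. By \eqref{eq:grad} and \eqref{eq:iter}, with probability tending to $1$,
\[
|\partial L_n(\widehat\theta)/\partial\beta_j|<n\liminf_{\xi\to0^+}\rho_n'(\xi)\qquad(j>s).
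\]
By continuity, $Q$ decreases in each $|\beta_j|$, $j>s$, near $\widehat\theta$. So $\widehat\theta$ is a local maximizer in the full model, and it has the oracle property.

Other roots need not have it. Let $s<p$, $\lambda_n=n^{-1/4}$ and $\rho_n'(\xi)=\lambda_n(1-n\xi)_+$. Then (P) and \eqref{eq:iter} hold, and $a_n=0$ for large $n$. For either method, Lemma \ref{lem:pen} with no penalized coordinate gives a local maximizer of $L_n$ with a nondegenerate normal limit at rate $\sqrt n$. With probability tending to $1$, all its coefficients exceed $1/n$ in absolute value. It is then a root for $Q$, and it is not sparse.

\subsection{Densities with an edge}\label{app:edge}

Suppose that $\Z$ is the product of $(0,1)^{p_1}$ and a finite set, and that $f$ and $\kappa$ are bounded away from zero on it. Suppose that $f_k$ and $\pi_k$ extend from $\Z$ to functions with bounded continuous derivatives of orders $0,\dots,m$. Let $K(u)=\prod_lK_1(u_l)$, where $K_1$ is symmetric, $\int K_1=1$ and $\inf_{x\ge0}\int_{-x}^\infty K_1>0$.

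\begin{proposition}\label{prop:edge}
In this setting, Theorems \ref{thm3} and \ref{thm4} hold with {\rm(S3)} and {\rm(S4)} replaced by the bias bound $\int|E\widehat r_k|\,dz=O(h^m+\omega)$ for $k=0,1$. The bound always holds if $m=2$. For $m>2$, it holds if the derivatives of $\pi_k$ of orders $1,\dots,m-2$ vanish on the boundary. With probability tending to $1$, the convention after \eqref{eq:pihat} is not used in $\widehat\ell^*$.
\end{proposition}

\begin{proof}
Repeat Appendix \ref{app:proof} with $\bar f_k=E\widehat f_k$; inequality \eqref{eq:ratio} holds for any positive $\bar f_k$. By \eqref{eq:sub}, uniformly on $\Z$,
\[
E\widehat r_k=O(h+\omega),\qquad \bar f_k(z)=f_k(z)\prod_{l\le p_1}\int_{-z_l/h}^{(1-z_l)/h}K_1+o(1).
\]
So $\bar f_k$ is bounded away from zero for large $n$ and tends to $f_k$ locally uniformly, and $E\varepsilon^2\le C\{t_n+(E\widehat r_k)^2\}\to0$. Steps 1--3 apply with \eqref{eq:ratio} in place of Lemma \ref{lem:ker}. The only change is that the right side of \eqref{eq:final} acquires the terms
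\begin{equation}\label{eq:bias}
-(n-n_v)\sum_k\int A\,\frac{f_k}{\bar f_k}\,E\widehat r_k\,dz+O_p\Bigl\{n\sum_k\int(E\widehat r_k)^2dz\Bigr\}.
\end{equation}
Under the bias bound these are $o_p(\sqrt n)$, which proves the theorems.

To verify the bound, use the smooth extensions and write $z+hu$ for $(z^\cc+hu,z^\dd)$. Taylor's formula gives
\[
E\widehat r_k(z)=O(h^m+\omega)-\int_{\{u:\,z+hu\notin\Z\}}K(u)f_k(z+hu)\{\pi_k(z+hu)-\pi_k(z)\}\,du .
\]
Expanding $\pi_k$ at the point where the segment from $z$ to $z+hu$ leaves the cube shows that the difference in braces is $O(\|hu\|^{m-1})$. The set of $z\in\Z$ with $z+hu\notin\Z$ has measure $O(\|hu\|)$. Integration in $z$ gives the bound.

Finally, $\widehat f_k$ and $\widehat r_k$ are averages of independent terms whose sizes and variances are $O(h^{-p_1})$. Their fourth central moments are thus $O(t_n^2)=o(1/n)$. By a union bound, $\varepsilon\le\kappa/2$ at all $Z_i$, $i\notin\V$, with probability tending to $1$, and then all the ratios lie in $[0,1]$.
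\end{proof}

Without a condition at the edge, the conclusion of Theorem \ref{thm3} can fail. Let $Z$ be uniform on $(0,1)$, with the logit link, $\delta<1$, $\pi_0=1/4$ and $\pi_1(z)=1/2+(1-z)^2/4$. Take the fourth-order kernel $K(u)=\frac38(3-5u^2)$ on $[-1,1]$ and $h=n^{-1/5}$, so that \eqref{eq:t} holds. For $0\le x\le1$ put
\[
G(x)=\int_{-x}^1uK(u)\,du=\tfrac3{32}(1-x^2)(1-5x^2),\qquad D(x)=\int_{-x}^1K(u)\,du=\tfrac18(4+9x-5x^3).
\]
We have $E\widehat r_0=0$. At $z=hx$,
\[
E\widehat r_1=hf_1(0^+)\pi_1'(0)G(x)+O(h^2),\qquad \bar f_1=f_1(0^+)D(x)+O(h).
\]
Since $\pi_1'(1)=0$, $E\widehat r_1$ is $O(h^2)$ on $(1-h,1)$; it is $O(h^4)$ on $[h,1-h]$. So $\int(E\widehat r_1)^2dz=O(h^3)$, and the first sum in \eqref{eq:bias} equals
\[
h^2A(0)f_1(0^+)\pi_1'(0)\int_0^1\frac{G(x)}{D(x)}\,dx+O(h^3).
\]
The last integral is positive, because $\int_0^1G=0$ and, on $(0,1)$, $G(x)$ has the sign of $1/D(x)-1/D(5^{-1/2})$. The intercept coordinate of $n^{-1/2}\nabla\widehat\ell^*(\bb_0)$ therefore has exact order $\sqrt nh^2=n^{1/10}$. The second half of \eqref{eq:H} still holds and the intercept is not penalized, so no $\sqrt n$-consistent root exists, whatever the penalty.

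\end{document}
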